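# Online FWER control for adaptively chosen hypotheses: a complete ADDIS principle and a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multiple testing, the next hypothesis is often chosen after seeing earlier results, so that the set of true hypotheses is random. We determine which procedures then control the familywise error rate (FWER), among non-randomized procedures that compare each $p$-value with a level computed from the previous ones. Suppose that, given the past, all $p$-values have densities and the null $p$-values are uniformly valid. Then, up to null sets, the FWER controlling procedures are exactly the exhaustive ADDIS algorithms in which the interval $(\lambda_i,\tau_i]$ is replaced by a probability density. We characterize the admissible ones.

We also determine how badly procedures for fixed hypotheses can fail. If a procedure has level $\alpha$ for all independent valid $p$-values, its FWER is at most $\alpha\sqrt{k}$ for adaptively chosen hypotheses with conditionally valid $p$-values, provided that at most $k$ hypotheses are true. The exact worst case solves a recursion and tends to $1-e^{-t}$ as $\alpha\to0$ and $\alpha\sqrt k\to t$. An explicit online closed procedure for $n$ hypotheses shows that inflation of order $\sqrt n$ occurs even if the analyst sees only the test decisions.

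## 1 Introduction

When many hypotheses are tested and a single false discovery is already harmful, one controls the familywise error rate (FWER), the probability of rejecting a true hypothesis. In online multiple testing (Foster and Stine 2008), the hypotheses form a sequence, and each decision is final before the next hypothesis is seen.

Often the earlier results determine what is tested next. Consider the repeated updating of a prediction model (Feng et al. 2021, 2022), one of the applications that motivate the exhaustive ADDIS principle of Fischer et al. (2023). Hypothesis $H_i$ states that a proposed modification does not beat the current benchmark. Both the benchmark and the proposal depend on earlier decisions. Hence it is random whether $H_i$ is true, even if every test uses fresh data. However, the guarantee of the exhaustive ADDIS algorithm is stated for a fixed set of true hypotheses, and so is the closure principle. We ask which procedures keep their guarantee when this set is random, and how badly the others can fail.

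### 1.1 Problem formulation

Fix $\alpha\in(0,1)$. A *history* is a vector $h\in[0,1]^{i-1}$, $i\in\mathbb N$. We write $\emptyset$ for the empty history and $(h,p)$ for $h$ extended by $p$. A *procedure* is a Borel function $a$ from histories to $[0,1]$. It rejects $H_i$ if $P_i\le\alpha_i:=a(P_1,\dots,P_{i-1})$. It is *monotone* if $a$ is nonincreasing in every coordinate. "Almost everywhere" (a.e.) refers to Lebesgue measure on the histories of each length.

A *stream* consists of a filtration $(\mathcal F_i)_{i\ge0}$, $\mathcal F_i$-measurable $p$-values $P_i$, and $\mathcal F_{i-1}$-measurable indicators $T_i$. Here $T_i=1$ means that $H_i$ is true. Thus $H_i$ may be selected using the past, but before its own $p$-value is seen.

Let $F$ be the conditional distribution function of $P_i$ given $\mathcal F_{i-1}$. We use three increasingly weak conditions, each required almost surely on $\{T_i=1\}$ for every $i$. The null $p$-values are

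- *uniform* if $F(x)=x$ for all $x\in[0,1]$;
- *uniformly valid* if $F(xy)\le xF(y)$ for all $x,y\in[0,1]$ (Zhao et al. 2019);
- *valid* if $F(x)\le x$ for all $x\in[0,1]$.

A stream is *continuous* if every $P_i$ has a conditional Lebesgue density given $\mathcal F_{i-1}$. It is *fixed* if the $T_i$ are deterministic. It is *independent* if it is fixed, carries the filtration generated by the $p$-values, and its null $p$-values are independent of each other and of the non-nulls. Unless continuity is required, the non-null $p$-values may have any distribution, including point masses.

Finally, let
$$V(i)=\sum_{j\le i}T_j\mathbb 1_{P_j\le\alpha_j},\qquad V=\lim_{i\to\infty}V(i),\qquad \text{FWER}=\mathbb P(V>0).$$

### 1.2 Existing literature and contribution

The ADDIS principle of Tian and Ramdas (2021) chooses predictable thresholds $\lambda_i<\tau_i$ and levels $\alpha_i<\tau_i$ such that
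$$\sum_{i}\frac{\alpha_i}{\tau_i-\lambda_i}\mathbb 1_{\lambda_i<P_i\le\tau_i}\le\alpha. \tag{1}$$
Fischer et al. (2023) improved it by the exhaustive ADDIS algorithm. This algorithm starts with wealth $\alpha^{(1)}=\alpha$, requires $\lambda_i\ge\tau_i\alpha^{(i)}$, and keeps
$$\alpha^{(i+1)}=\alpha^{(i)}-\frac{\alpha_i(1-\alpha^{(i)})}{\tau_i-\lambda_i}\mathbb 1_{\lambda_i<P_i\le\tau_i} \tag{2}$$
nonnegative. They proved FWER control for independent streams with uniformly valid null $p$-values. They also showed, under further conditions, that the event of making at least one rejection cannot be enlarged. Jankovic et al. (2024) replaced the indicators in (1), with $\tau_i=1$, by continuous weights.

The general representation theorems for online testing use one test or one process for each intersection hypothesis (Fischer et al. 2024; Fischer and Ramdas 2024; de Heide 2026). They are formulated for a deterministic set of true hypotheses. Adaptive choice of hypotheses is a theme of alpha-investing (Foster and Stine 2008), and Feng et al. (2022) give sufficient conditions for FWER control in adaptive model updating. We know of no necessary condition, and of no sharp bound on the effect of adaptive choice on a general procedure.

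We provide both. First, for continuous streams with uniformly valid null $p$-values, a procedure controls the FWER if and only if, up to null sets,
$$\prod_{i}\bigl(1+\alpha_ic_i(P_i)\bigr)\le\frac1{1-\alpha} \tag{3}$$
for some predictable probability densities $c_i$ on $(\alpha_i,1]$. The algorithm (2) is the case of uniform densities on intervals. So under adaptive choice, its single decreasing wealth is necessary as well as sufficient. Second, we compute the exact worst-case FWER under adaptive choice for procedures that are valid for all independent valid $p$-values. For small $\alpha$, it grows with the square root of the number of true hypotheses.

Several tools are borrowed. Sufficiency of (3) is a martingale version of the induction in Fischer et al. (2023). Necessity uses the value functions of gambling theory (Dubins and Savage 1965). Related arguments underlie the conditional error principle (Müller and Schäfer 2004) and the admissibility results of Ramdas et al. (2020). The square-root law is an adaptivity gap in the sense of Dean et al. (2008), and the function $r(1+\log(1/r))$ in its proof is familiar from prophet inequalities (Hill and Kertz 1983).

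### 1.3 Overview of the paper

Section 2 introduces the generalized exhaustive ADDIS algorithm. Section 3 shows that it is complete and describes its admissible members. Section 4 gives the square-root law, and Section 5 gives an explicit example. All proofs are in the Appendix.

## 2 The generalized exhaustive ADDIS algorithm

We begin with two hypotheses and uniform null $p$-values. Test $H_1$ at level $\alpha_1$ and $H_2$ at level $w(P_1)$. If only $H_2$ is true, $P_1$ can lie anywhere, so we need $w\le\alpha$. If both are true, we need
$$\alpha_1+\int_{\alpha_1}^1w(p)\,dp\le\alpha .$$
Thus the loss $\alpha-w(p)$ is nonnegative, and its integral over $(\alpha_1,1]$ is at least $\alpha_1(1-\alpha)$. The rule (2) spreads this loss evenly over an interval, but any other shape is possible.

**Definition 2.1 (Generalized exhaustive ADDIS algorithm).** Set $\alpha^{(1)}=\alpha$. At step $i$, do the following.

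1. As Borel functions of the history, choose a level $\alpha_i\in[0,1)$ and a *charge function* $c_i$. This is a probability density on $[0,1]$ that vanishes on $[0,\alpha_i]$ and satisfies $\alpha_i(1-\alpha^{(i)})c_i(p)\le\alpha^{(i)}$ for all $p$.
2. Reject $H_i$ if $P_i\le\alpha_i$.
3. Set $\alpha^{(i+1)}=\alpha^{(i)}-\alpha_i(1-\alpha^{(i)})c_i(P_i)$.

We call this a *generalized algorithm* for short. Since $1-\alpha^{(i+1)}=(1-\alpha^{(i)})(1+\alpha_ic_i(P_i))$, keeping the wealth nonnegative is the same as requiring (3) for all sequences of $p$-values. Write $w(h)$ for the wealth after history $h$. Then
$$a(h)+\int_{a(h)}^1w(h,p)\,dp=w(h),\qquad w(h,p)\le w(h)\ \text{ with equality for }p\le a(h). \tag{4}$$

**Theorem 2.2.** *A generalized algorithm controls the FWER at level $\alpha$ on every stream with uniformly valid null $p$-values. If all its charge functions are nondecreasing, it does so on every stream with valid null $p$-values.*

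**Remark 2.3.** The algorithm (2) is the case $c_i=\mathbb 1_{(\lambda_i,\tau_i]}/(\tau_i-\lambda_i)$. Indeed, its constraints give
$$\alpha_i\le\alpha^{(i)}\frac{\tau_i-\lambda_i}{1-\alpha^{(i)}}\le\alpha^{(i)}\tau_i\le\lambda_i,$$
so $c_i$ vanishes on $[0,\alpha_i]$. Its guarantee therefore extends to adaptively chosen hypotheses.

## 3 Completeness and admissibility

We now prove the converse of Theorem 2.2.

**Theorem 3.1.** *Let $a$ be a procedure.*

*(a) The following are equivalent.*

- *(i) It controls the FWER at level $\alpha$ on all continuous streams with uniform null $p$-values.*
- *(ii) It controls the FWER at level $\alpha$ on all continuous streams with uniformly valid null $p$-values.*
- *(iii) It agrees a.e. with a generalized algorithm.*

*(b) It controls the FWER at level $\alpha$ on all continuous streams with valid null $p$-values if and only if it agrees a.e. with a generalized algorithm whose charge functions are nondecreasing.*

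We call a procedure *adaptively valid* if it satisfies the conditions in (a). The equivalence of (i) and (ii) says that allowing uniformly valid nulls costs nothing. Part (b) says that discarding is of no use for merely valid nulls, because a nondecreasing density is a mixture of uniform densities on intervals $(\lambda,1]$.

Every ADDIS procedure is adaptively valid, since (1) gives $\mathbb E V\le\alpha$ for uniform null $p$-values. It therefore agrees a.e. with a generalized algorithm, even if it violates the restriction $\lambda_i\ge\tau_i\alpha^{(i)}$.

The charge functions in Theorem 3.1 are constructed from the *value function* of the procedure. For $n\in\mathbb N$, set $W_n(h)=0$ if $h$ has length at least $n$. For shorter histories, set
$$W_n(h)=\max\Bigl\{\operatorname*{ess\,sup}_{p}W_n(h,p),\ \ a(h)+\int_{a(h)}^1W_n(h,p)\,dp\Bigr\}. \tag{5}$$
The two terms correspond to choosing a false or a true hypothesis next. The functions $W_n$ increase to a limit $W$, which also satisfies (5).

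An adaptively valid procedure $a$ is *admissible* if every adaptively valid $\tilde a$ with $\tilde a\ge a$ a.e. equals $a$ a.e.

**Theorem 3.2.**

*(a) Every adaptively valid procedure is dominated a.e. by an admissible generalized algorithm.*

*(b) A generalized algorithm is admissible if and only if $w=W$ a.e.*

*(c) In particular, it is admissible if $\alpha^{(i)}\to0$ almost surely for independent uniform $p$-values.*

The condition in (c) is the exhaustion condition of Fischer et al. (2023). Theorem 3.2 concerns all rejections, but its competitors must be adaptively valid. For prespecified $\lambda_i\in(0,1)$, the next result with $\ell_i=\lambda_i$ removes that restriction.

**Proposition 3.3.** *Let $a$ be a generalized algorithm that satisfies the condition in Theorem 3.2(c). Suppose there are constants $\ell_i\in(0,1)$ such that, for all histories, $\alpha_i\le\ell_i$ and $c_i$ vanishes on $[0,\ell_i]$. If $\tilde a\ge a$ a.e. and $\tilde a$ controls the FWER at level $\alpha$ on all continuous independent streams with uniform null $p$-values, then $\tilde a=a$ a.e.*

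**Remark 3.4.** Interval charges alone do not form a complete class. Take $\alpha_1=\alpha/2$ and $c_1(p)=2(p-\alpha_1)_+/(1-\alpha_1)^2$. For $i\ge2$, take $\alpha_i=\alpha^{(i)}$ and $c_i$ uniform on $(\alpha_i,1]$. This algorithm is admissible by Theorem 3.2(c). By Theorem 3.2(b), any generalized algorithm that dominates it has the same wealth a.e. Here $\alpha^{(2)}$ is strictly decreasing in $P_1$ on $(\alpha_1,1]$, whereas under (2) it takes at most two values.

## 4 A square-root law

How far can a procedure for fixed hypotheses be from adaptive validity? For $w\in[0,1)$, let $\mathcal C_w$ be the class of procedures that control the FWER at level $w$ on all independent streams with valid null $p$-values. Let $\Phi_k(w)$ be the supremum of the FWER over all procedures in $\mathcal C_w$ and all streams with valid null $p$-values and at most $k$ true hypotheses.

Suppose $H_1$ is tested at level $a$. A valid $p$-value can put mass $a$ on $[0,a]$ and mass $p-a$ on a point $p>a$. Hence, for a procedure in $\mathcal C_w$, any fixed continuation after $P_1=p$ has error probability at most $(w-a)/(p-a)$. It also has error probability at most $w$, since $H_1$ may be false. An adaptive analyst can pick a different continuation for each $p$. This suggests the recursion $\varphi_0=0$,
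$$\varphi_k(w)=\sup_{0\le a\le w}\Bigl\{a+\int_a^1\varphi_{k-1}\Bigl(\min\Bigl\{w,\frac{w-a}{p-a}\Bigr\}\Bigr)\,dp\Bigr\}. \tag{6}$$

**Theorem 4.1.** *Let $k\in\mathbb N$ and $\alpha\in(0,1)$.*

*(a) We have $\Phi_k(\alpha)=\varphi_k(\alpha)$. The supremum is unchanged if it is restricted to monotone procedures and to streams with uniform null $p$-values.*

*(b) We have*
$$1-\exp\Bigl\{-\alpha\bigl(\sqrt{(1-\alpha)k}-1\bigr)\Bigr\}\ \le\ \Phi_k(\alpha)\ \le\ \min\Bigl\{\alpha\sqrt k,\ 1-\exp\Bigl(-\frac{\alpha\sqrt k}{1-\alpha}\Bigr)\Bigr\}.$$
*In particular, $\Phi_k(\alpha)\to1-e^{-t}$ if $\alpha\to0$ and $\alpha\sqrt k\to t$.*

For small $\alpha$ and large $k$, the worst case thus resembles $\sqrt k$ independent unadjusted tests. Together with Theorem 3.1(b), this gives a representation of every procedure in $\mathcal C_\alpha$ with a finite horizon.

**Corollary 4.2.** *A procedure in $\mathcal C_\alpha$ whose levels vanish after step $n$ agrees a.e. with a generalized algorithm with nondecreasing charge functions and initial wealth $\varphi_n(\alpha)\le\alpha\sqrt n$.*

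The class $\mathcal C_\alpha$ contains every monotone procedure that has level $\alpha$ on all independent streams with uniform null $p$-values (Lemma A.2). Non-monotone procedures that rely on uniform validity can behave much worse.

**Proposition 4.3.** *If "valid" is replaced by "uniformly valid" in the definitions of $\mathcal C_\alpha$ and $\Phi_k(\alpha)$, the supremum is $1-(1-\alpha)^k$.*

The example behind Proposition 4.3 uses non-null $p$-values that depend on the past. The next section isolates the effect of choosing the hypotheses.

## 5 An explicit example

The extremal procedures for Theorem 4.1 use many more than $k$ hypotheses. The following procedure attains the order $\sqrt n$ with only $n$ hypotheses.

Let $m\ge2$ and divide $n=2m^2$ hypotheses into $m$ consecutive blocks of size $2m$. Call a $p$-value an *alarm* if it exceeds $1-1/m$. Test each of these hypotheses at level $\delta=\alpha/(3m)$, except that the level is zero if

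1. an alarm has already occurred in the current block; or
2. in some earlier block, an alarm was followed within that block by a $p$-value above $1/2$.

All levels after step $n$ are zero.

**Theorem 5.1.**

*(a) This procedure is monotone and controls the FWER at level $\alpha$ on every fixed stream with valid null $p$-values.*

*(b) There is a continuous stream with uniform null $p$-values on which*
$$\text{FWER}\ge1-(1-\alpha/6)^{m},\qquad m=\sqrt{n/2}.$$
*In this stream, each $T_i$ is a function of the previous test decisions, and each non-null $p$-value is a fresh uniform draw from $(0,\delta)$.*

For $\alpha=0.05$ and $n=20{,}000$, the bound exceeds $0.56$. The analyst alternates between true and clearly false hypotheses. As soon as a clearly false hypothesis is not rejected, the analyst submits only clearly false ones until the block ends.

Every online procedure with strong FWER control is an online closed procedure, with the intersection test for $I$ rejecting when some $H_i$, $i\in I$, is rejected (Fischer et al. 2024, Theorem 3.5). By (a), our example is therefore an online closed procedure. Fischer and Ramdas (2024) remark that hypotheses in online closed testing may be constructed from earlier data. Theorem 5.1 shows that this does not follow from closure over time indices alone, even with fresh data for every test. It makes no claim against their particular algorithms.

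## 6 Discussion

For adaptively chosen hypotheses, the exhaustive ADDIS principle with general charge functions plays the role that the closure principle plays for fixed hypotheses. On continuous streams with uniformly valid null $p$-values, it generates every FWER controlling procedure, up to null sets. Designing such a procedure amounts to choosing levels and densities subject to (3).

The procedures in Sections 4 and 5 were built to be extremal, and we do not claim that any procedure in current use fails in this way. They show that validity under adaptive choice needs its own argument, which Theorem 3.1 reduces to finding charge functions.

Our results assume that null $p$-values are valid given the entire past, so they do not cover data reuse or local dependence. They also exclude external randomization of the levels. Finally, the worst case is exact in the number $k$ of true hypotheses. In the total number $n$ of hypotheses, we have determined it only up to a constant factor.

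## Appendix

### Proofs for Section 2

**Proof of Theorem 2.2.** Let $F$ be uniformly valid and $a\in(0,1)$. Since $F(x)/x$ is nondecreasing, for $a\le s<t\le1$ we have
$$F(t)-F(s)\ge(t-s)\frac{F(s)}{s}\ge(t-s)\frac{F(a)}{a}.$$
Hence, as measures,
$$dF\ge \frac{F(a)}{a}\,dp\quad\text{on }(a,1]. \tag{7}$$
Every density $c$ that vanishes on $[0,a]$ therefore satisfies $a\int c\,dF\ge F(a)$. This also holds for $a=0$, because $F(0)=0$. If $F$ is only valid and $c$ is nondecreasing, the same inequality follows from $\int c\,dF\ge1$ and $F(a)\le a$.

Define $Y_0=1$ and
$$Y_i=\mathbb 1_{V(i)=0}\prod_{j\le i}\bigl(1+\alpha_jc_j(P_j)\bigr). \tag{8}$$
On $\{T_i=0\}$ we have $Y_i\ge Y_{i-1}$. On $\{T_i=1\}$,
$$\mathbb E[Y_i\mid\mathcal F_{i-1}]=Y_{i-1}\Bigl(1-F(\alpha_i)+\alpha_i\int c_i\,dF\Bigr)\ge Y_{i-1}.$$
By (3), it follows that $1\le\mathbb EY_i\le\mathbb P(V(i)=0)/(1-\alpha)$ for all $i$. ∎

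### Proofs for Section 3

We treat both parts of Theorem 3.1 together. For a Borel function $f:[0,1]\to[0,1]$, put $Mf=f$ in case (a). In case (b), put
$$Mf(p)=\operatorname*{ess\,sup}_{q\in(p,1]}f(q)\quad(p<1),\qquad Mf(1)=0.$$
In both cases $f\le Mf$ a.e. To see this in case (b), note that for each rational $r$, almost every point $p$ of $\{f>r\}$ has a subset of $\{f>r\}$ of positive measure to its right.

Define $W_n$ and $W$ by (5), with the integrand replaced by $MW_n(h,p)$, where $M$ acts on the last coordinate. These functions are Borel, because an essential supremum is a limit of $L^r$ norms. Integrals and essential suprema commute with increasing limits, so $W$ satisfies the same recursion.

**Lemma A.1.** *Suppose a procedure controls the FWER at level $\alpha$ on all continuous streams whose null $p$-values are uniform, in case (a), or valid, in case (b). Then $W(\emptyset)\le\alpha$.*

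*Proof.* Fix $n$ and $\varepsilon>0$. We construct a stream. Let $h$ be the current history, of length less than $n$.

If the first term in the recursion attains the maximum, choose a false hypothesis. Draw its $p$-value uniformly from the set $\{p:W_n(h,p)>W_n(h)-\varepsilon\}$, which has positive measure.

Otherwise choose a true hypothesis and draw a uniform $U$. In case (a), let $P=U$. In case (b), let $P=U$ if $U\le a(h)$, and otherwise draw $P$ uniformly from
$$\{q>U:W_n(h,q)>MW_n(h,U)-\varepsilon\}.$$
This set has positive measure almost surely. Since $P\ge U$, the $p$-value is valid.

After step $n$, use false hypotheses with uniform $p$-values. All these kernels are Borel and have densities.

Let $X_i=1$ if $V(i)>0$, and $X_i=W_n(P_1,\dots,P_i)$ otherwise. By construction, $\mathbb E[X_i\mid\mathcal F_{i-1}]\ge X_{i-1}-\varepsilon$ for $i\le n$. Since $X_n=\mathbb 1_{V(n)>0}$, we obtain $\alpha\ge W_n(\emptyset)-n\varepsilon$. Let $\varepsilon\to0$ and then $n\to\infty$. ∎

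**Proof of Theorem 3.1.** On a continuous stream, $(P_1,\dots,P_i)$ has a density. Procedures that agree a.e. thus make the same decisions almost surely. Theorem 2.2 gives (iii)⇒(ii) and sufficiency in (b), and (ii)⇒(i) is immediate.

For necessity, we construct the wealth recursively from $w(\emptyset)=\alpha$. Call $h$ *good* if $w(h)\ge W(h)$. The empty history is good by Lemma A.1.

If $h$ is not good, or if $a(h)=0$, use level zero and the charge function $\mathbb 1_{(0,1]}$. The wealth then stays unchanged.

If $h$ is good and $a=a(h)>0$, use level $a$. Note that $a\le W(h)\le w(h)\le\alpha$. Put
$$D(p)=\mathbb 1_{p>a}\bigl(w(h)-MW(h,p)\bigr)_+ .$$
The recursion for $W$ gives
$$\int_0^1 D\ \ge\ (1-a)w(h)-\bigl(W(h)-a\bigr)\ \ge\ a\bigl(1-w(h)\bigr)>0 .$$
Take $c=D/\int D$, which is nondecreasing in case (b). Then $a(1-w(h))c\le D\le w(h)$, so this step satisfies Definition 2.1. Moreover,
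$$w(h,p)\ge w(h)-D(p)\ge\min\{w(h),MW(h,p)\}.$$

For good $h$ and almost every $p$, we have both $W(h,p)\le W(h)\le w(h)$ and $W(h,p)\le MW(h,p)$. Hence $(h,p)$ is good for almost every $p$, whether or not $a(h)=0$. By Fubini's theorem, almost every history is good. The constructed algorithm therefore agrees with the given procedure a.e. ∎

**Proof of Theorem 3.2.** We are in case (a), so $Mf=f$. We use two facts.

- For a generalized algorithm, $W\le w$. This follows for $W_n$ from (4) by backward induction.
- If $\tilde a\ge a$ a.e., then $\tilde W\ge W$ a.e. This follows by backward induction and Fubini's theorem, since $x+\int_x^1f$ is nondecreasing in both $x$ and $f$ when $f\le1$.

*Step 1: $w=W$ a.e. implies admissibility.* Let $\tilde a\ge a$ a.e. be adaptively valid. Then $\tilde W\ge w$ a.e., and $\tilde W(\emptyset)=\alpha$ by Lemma A.1. Suppose that $\tilde W(h)=w(h)$ for almost every $h$ of a given length. For almost every such $h$, the relations (5) and (4) and the bound $w\le\alpha$ give
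$$w(h)\ge\tilde a(h)+\int_{\tilde a(h)}^1\tilde W(h,p)\,dp\ge\tilde a(h)+\int_{\tilde a(h)}^1w(h,p)\,dp\ge w(h)+(1-\alpha)\bigl(\tilde a(h)-a(h)\bigr).$$
Hence $\tilde a(h)=a(h)$, and $\tilde W(h,p)=w(h,p)$ for almost every $p>a(h)$. For almost every $p\le a(h)$, we have $\tilde W(h,p)\le\tilde W(h)=w(h)=w(h,p)$. This completes the induction on the length.

*Step 2: proof of (a).* Let $a$ be adaptively valid. Start from $\tilde w(\emptyset)=\alpha$, and call $h$ good if $\tilde w(h)\ge W(h)$. The empty history is good by Lemma A.1. At histories that are not good, use level zero and keep the wealth.

At a good $h$, put $f(p)=\min\{W(h,p),\tilde w(h)\}$, which equals $W(h,p)$ a.e. The map $x\mapsto x+\int_x^1f$ is continuous and strictly increasing. It is at most $\tilde w(h)$ at $x=a(h)$ and at least $\tilde w(h)$ at $x=\tilde w(h)$. So there is a unique $\tilde a(h)\in[a(h),\tilde w(h)]$ with
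$$\tilde a(h)+\int_{\tilde a(h)}^1f(p)\,dp=\tilde w(h),$$
and it is a Borel function of $h$.

If $\tilde a(h)=0$, keep the wealth. Otherwise set $\tilde w(h,p)=\tilde w(h)$ for $p\le\tilde a(h)$ and $\tilde w(h,p)=f(p)$ for $p>\tilde a(h)$. This is a step of Definition 2.1, with charge function
$$c(p)=\frac{\tilde w(h)-\tilde w(h,p)}{\tilde a(h)\,(1-\tilde w(h))}.$$

As before, almost every history is good. Thus $\tilde a\ge a$ and $\tilde W\ge W$ a.e. Consequently, for almost every $h$,
$$\tilde W(h)\ge\tilde a(h)+\int_{\tilde a(h)}^1f=\tilde w(h).$$
So $\tilde W=\tilde w$ a.e., and $\tilde a$ is admissible by Step 1.

*Step 3: necessity in (b).* Let $a$ be an admissible generalized algorithm. Then the procedure $\tilde a$ of Step 2 equals $a$ a.e., so $\tilde w=\tilde W=W\le w$ a.e. Both $w$ and $\tilde w$ start at $\alpha$ and satisfy (4), with the same levels a.e. If they agree at $h$, then (4) and the inequality $\tilde w\le w$ force them to agree at $(h,p)$ for almost every $p$. Induction gives $w=W$ a.e.

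*Step 4: proof of (c).* Continue $h$ with independent uniform $p$-values, and let $\pi_n(h)$ be the probability of a rejection in the next $n$ steps. Iterating (5) gives $W(h)\ge\pi_n(h)$. Iterating (4) shows that $w(h)$ is at most $\pi_n(h)$ plus the expected wealth after these steps. For almost every $h$, this expectation tends to zero by Fubini's theorem and bounded convergence. Hence $w\le W$ a.e., and Step 1 applies. ∎

**Proof of Proposition 3.3.** Suppose that $\tilde a>a$ on a set of histories of length $i-1$ with positive measure. For some $J\subseteq\{1,\dots,i-1\}$, this set has a subset $B$ of positive measure on which $p_j\le\ell_j$ holds exactly for $j\in J$.

Take independent $p$-values. For $j\in J$, let $H_j$ be false with $P_j$ uniform on $[0,\ell_j]$. Let all other hypotheses be true with uniform $p$-values. The law of this stream is absolutely continuous with respect to the independent uniform law, so the wealth of $a$ tends to zero almost surely.

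False hypotheses incur no charge. The process (8) for $a$ is therefore a bounded martingale, with limit $\mathbb 1_{V=0}/(1-\alpha)$. Thus $a$ has FWER exactly $\alpha$.

With positive probability, the history lies in $B$ and $\alpha_i<P_i\le\tilde\alpha_i$. On this event, $\tilde a$ makes a false rejection and $a$ has made none so far. The conditional probability that $a$ never makes one is $(1-\alpha)Y_i>0$. Since $\tilde a$ almost surely rejects whenever $a$ does, its FWER exceeds $\alpha$. This is a contradiction. ∎

### Proofs for Sections 4 and 5

For a finite set $I\subset\mathbb N$, let $e_I$ be the FWER when the hypotheses in $I$ are true with independent uniform $p$-values, and all other hypotheses are false with $p$-value zero.

**Lemma A.2.** *On every fixed stream with valid null $p$-values, a monotone procedure has FWER at most $\sup_Ie_I$.*

*Proof.* Fix $n$, and let $I$ index the true hypotheses up to step $n$. For $h$ of length $i$, let $g_i(h)$ be the probability of a false rejection after step $i$ when $h$ is continued as in the definition of $e_I$. By monotonicity, $g_i$ is nonincreasing.

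If $i\notin I$, then $g_i(h,p)\le g_i(h,0)=g_{i-1}(h)$. If $i\in I$, consider the function of $p$ that equals one on $[0,a(h)]$ and $g_i(h,p)$ elsewhere. It is nonincreasing and has integral $g_{i-1}(h)$, so its mean at a valid $p$-value is at most $g_{i-1}(h)$.

Hence the process that equals one if $V(i)>0$ and $g_i(P_1,\dots,P_i)$ otherwise is a supermartingale for $i\le n$. This gives $\mathbb P(V(n)>0)\le e_I$. ∎

**Proof of Theorem 4.1(a).** By induction, each $\varphi_k$ is nondecreasing with values in $[0,1]$.

*Upper bound.* Fix a procedure in $\mathcal C_\alpha$. A *plan* $Q$ specifies, for finitely many further steps, whether each hypothesis is true and the law of its $p$-value. These $p$-values are independent, and they are valid for true hypotheses. Let $e_Q(h)$ be the probability of a false rejection during these steps, starting from $h$. Put $\rho(h)=\sup_Qe_Q(h)$.

The plans form a standard Borel space, and $(h,Q)\mapsto e_Q(h)$ is Borel. The sets $\{\rho>t\}$ are thus analytic, so $\rho$ is universally measurable (Bertsekas and Shreve 1978, Chapter 7). In particular, $\rho(P_1,\dots,P_i)$ has an $\mathcal F_i$-measurable version.

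We have $\rho(\emptyset)\le\alpha$. Placing a false hypothesis with constant $p$-value $p$ before a plan gives $\rho(h,p)\le\rho(h)$. A single true hypothesis with a uniform $p$-value gives $a:=a(h)\le\rho(h)$.

For $p>a$, place before $Q$ a true hypothesis whose $p$-value is $p$ if $a<U\le p$ and $U$ otherwise, where $U$ is uniform. This $p$-value is valid, so $a+(p-a)e_Q(h,p)\le\rho(h)$. Therefore
$$\rho(h,p)\le\min\Bigl\{\rho(h),\frac{\rho(h)-a}{p-a}\Bigr\}\qquad(p>a). \tag{9}$$

Now take a stream with valid null $p$-values and $K_i:=\sum_{j\le i}T_j\le k$ for all $i$. Let $X_i=1$ if $V(i)>0$, and otherwise let
$$X_i=\varphi_{k-K_i}\bigl(\rho(P_1,\dots,P_i)\bigr).$$
On $\{T_i=0\}$ we have $X_i\le X_{i-1}$.

On $\{T_i=1,\,V(i-1)=0\}$ we have $X_i\le\psi(P_i)$. Here $\psi=1$ on $[0,a]$, and for $p>a$, $\psi(p)$ is $\varphi_{k-K_{i-1}-1}$ evaluated at the right side of (9). Since $\psi$ is nonincreasing, validity and (6) give
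$$\mathbb E[X_i\mid\mathcal F_{i-1}]\le\int_0^1\psi(p)\,dp\le X_{i-1}.$$
So $X$ is a supermartingale, and $\text{FWER}\le\varphi_k(\rho(\emptyset))\le\varphi_k(\alpha)$.

*Lower bound.* We prove the following by induction on $k$. For every $w\in[0,1)$ and $\eta>0$, there are

- a monotone procedure with $\sup_Ie_I\le w$, whose levels vanish after finitely many steps, and
- a stream with at most $k$ true hypotheses, uniform null $p$-values, and non-null $p$-values equal to zero,

such that the FWER is at least $\varphi_k(w)-\eta$. By Lemma A.2, such a procedure belongs to $\mathcal C_w$. The case $k=0$ is trivial.

Choose $a$ that attains the supremum in (6) up to $\eta$, and choose an integer $N\ge1/\eta$. Put
$$q_j=a+\frac{j(1-a)}{N}\quad(0\le j\le N),\qquad w_j=\min\Bigl\{w,\frac{w-a}{q_j-a}\Bigr\}\quad(1\le j\le N).$$
Let $\Pi_j$ be the procedure given by the induction hypothesis for $k-1$, $w_j$ and $\eta$.

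Test $H_1$ at level $a$. Arrange the following hypotheses in $N$ consecutive blocks, with block $j$ long enough to run $\Pi_j$. If $P_1\le q_j$ and all $p$-values in blocks $1,\dots,j-1$ are zero, apply $\Pi_j$ to the $p$-values of block $j$. Otherwise use level zero throughout block $j$. Use level zero after the last block. This procedure is monotone.

Let $I$ be finite. If $I$ meets no block, then $e_I\le a\le w$. Otherwise let $j$ be the first block it meets. Almost surely, that block contains a positive $p$-value, so all later blocks have level zero. Hence
$$e_I\le w_j\le w\quad\text{if }1\notin I,\qquad e_I\le a+(q_j-a)w_j\le w\quad\text{if }1\in I.$$

For the stream, let $H_1$ be true. If $P_1\in(q_{j-1},q_j]$, use the stream belonging to $\Pi_j$ in block $j$. Let all other hypotheses be false with $p$-value zero. The FWER is at least
$$a+\sum_{j=1}^N(q_j-q_{j-1})\bigl(\varphi_{k-1}(w_j)-\eta\bigr)\ge\varphi_k(w)-3\eta .$$
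Here we used that the integrand in (6) is monotone with values in $[0,1]$, so the Riemann sum has error at most $1/N$. Since $\eta$ is arbitrary, the induction is complete. ∎

**Proof of Theorem 4.1(b).** For $r\in[0,1]$, let $\mu(r)=r(1+\log(1/r))$, with $\mu(0)=0$. Let $U$ be uniform and $Z=w\min\{1,r/U\}$, so that $\mathbb EZ=w\mu(r)$.

With $r=e^{-s}$, the inequality $(1-r)^2+\mu(r)^2\le1$ is equivalent to $1+s+s^2/2\le e^s$, which holds for $s\ge0$. The Cauchy–Schwarz inequality therefore gives
$$1-r+\sqrt k\,\mu(r)\le\sqrt{k+1}. \tag{10}$$

*First upper bound.* Suppose that $\varphi_k(w)\le w\sqrt k$ for all $w$. Write $a=(1-r)w$ in (6), and enlarge the range of $p-a$ to $(0,1]$. This gives
$$\varphi_{k+1}(w)\le w\sup_r\bigl(1-r+\sqrt k\,\mu(r)\bigr)\le w\sqrt{k+1}.$$

For the other two bounds, substitute $rw=(w-a)/(1-a)$ and $p=a+(1-a)u$ in (6). We obtain
$$1-\varphi_{k+1}(w)=\inf_{0\le r\le1}\frac{1-w}{1-rw}\,\mathbb E\bigl[1-\varphi_k(Z)\bigr]. \tag{11}$$
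Put $\kappa=1/(1-\alpha)$. For $w\le\alpha$, integrating $1/(1-x)$ from $rw$ to $w$ shows that
$$e^{-\kappa w(1-r)}\le\frac{1-w}{1-rw}\le e^{-w(1-r)}. \tag{12}$$

*Second upper bound.* Suppose that $1-\varphi_k(w)\ge e^{-\kappa w\sqrt k}$ for all $w\le\alpha$. By (11), (12), Jensen's inequality and (10),
$$1-\varphi_{k+1}(w)\ge\inf_r\exp\bigl\{-\kappa w\bigl(1-r+\sqrt k\,\mu(r)\bigr)\bigr\}\ge e^{-\kappa w\sqrt{k+1}}.$$

*Lower bound.* Suppose that $1-\varphi_k(w)\le e^{-bw}$ for all $w\le\alpha$, where $b=b_k\ge0$. This holds for $k=0$ with $b_0=0$. Take $s=1/(1+\kappa b)$ and $r=e^{-s}$. Then
$$0\le b(w-Z)\le bw(1-r)\le bsw\le\alpha.$$
We have $e^y\le1+\kappa y$ on $[0,\alpha]$, and $1-\mu(r)=\int_0^ste^{-t}\,dt\le s^2/2$. Hence
$$\mathbb Ee^{-bZ}\le e^{-bw}\bigl(1+\kappa bw(1-\mu(r))\bigr)\le\exp\bigl(-bw+\kappa bws^2/2\bigr).$$
Since $1-r\ge s-s^2/2$, the relations (11) and (12) give $1-\varphi_{k+1}(w)\le e^{-b_{k+1}w}$ with
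$$b_{k+1}=b+s-\frac{(1+\kappa b)s^2}{2}=b_k+\frac1{2(1+\kappa b_k)}.$$
Thus $(1+\kappa b_{k+1})^2\ge(1+\kappa b_k)^2+\kappa$. It follows that $1+\kappa b_k\ge\sqrt{\kappa k}$, and so $b_k\ge\sqrt{(1-\alpha)k}-1$. ∎

**Proof of Corollary 4.2.** A valid null $p$-value is almost surely positive, so only the first $n$ hypotheses can be falsely rejected. By Theorem 4.1, the FWER is at most $\varphi_n(\alpha)<1$ on every stream with valid null $p$-values. Apply Theorem 3.1(b) at this level. ∎

**Proof of Proposition 4.3.** Using constant non-null $p$-values followed by one true hypothesis shows that $a(h)\le\alpha$ for every $h$. With $K_i=\sum_{j\le i}T_j$, the process $\mathbb 1_{V(i)=0}(1-\alpha)^{k-K_i}$ is then a submartingale. This gives the upper bound.

For the lower bound, test $H_{2j-1}$, $j\le k$, at level $\alpha$ if $P_{2l}=P_{2l-1}$ for all $l<j$. Use level zero in all other cases.

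Consider an independent stream with uniformly valid null $p$-values, and condition on the non-nulls. Let $r_j$ be the probability of a false rejection in pairs $j,\dots,k$ if the procedure starts at pair $j$, with $r_{k+1}=0$. If $H_{2j-1}$ is false, then $r_j\le r_{j+1}$.

If $H_{2j-1}$ is true with distribution function $F$, write $F(\alpha)=(1-\theta)\alpha$. By (7), the atoms of $F$ in $(\alpha,1]$ have total mass at most $\theta$. Independence gives $\mathbb P(P_{2j}=P_{2j-1}>\alpha)\le\theta$, and hence
$$r_j\le(1-\theta)\alpha+\theta r_{j+1}.$$
Backward induction yields $r_1\le\alpha$.

On the other hand, let $H_1,H_3,\dots,H_{2k-1}$ be true with independent uniform $p$-values. Let all other hypotheses be false, with $P_{2j}=P_{2j-1}$ for $j\le k$. On this stream, the FWER is $1-(1-\alpha)^k$. ∎

**Proof of Theorem 5.1.** (a) Increasing a $p$-value can only trigger the two exceptions, so the procedure is monotone. By Lemma A.2, it suffices to bound
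$$e_I\le\delta\sum_{i\in I}\mathbb P(\alpha_i=\delta).$$
At most $m$ indices are the last element of $I$ in their block. For any other $i\in I$ with $i\le n$, let $i'$ be the next element of $I$ in the same block, and put
$$E_i=\{\alpha_i=\delta,\ P_i>1-1/m,\ P_{i'}>1/2\}.$$
Then $\mathbb P(E_i)=\mathbb P(\alpha_i=\delta)/(2m)$. On $E_i$, all levels after step $i$ are zero, so the events $E_i$ are disjoint. These indices therefore contribute at most $2m$ to the sum. Hence $e_I\le3m\delta=\alpha$.

(b) At even positions of a block, choose a false hypothesis. At an odd position, choose a true hypothesis if all earlier even-position hypotheses of that block were rejected, and choose a false one otherwise. After step $n$, choose false hypotheses.

A false hypothesis is rejected exactly when its level is $\delta$. The analyst thus detects each alarm one step later, and every $p$-value following an alarm in its block is below $\delta<1/2$. The second exception never applies. So each block tests true hypotheses at level $\delta$ until the first alarm, or until $m$ of them have been tested.

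The blocks are independent. Since $\delta+1/m\le4/(3m)$, each block contains a false rejection with probability
$$\delta\sum_{t=0}^{m-1}\Bigl(1-\delta-\frac1m\Bigr)^t\ \ge\ \delta\cdot\frac{3m}{4}\Bigl(1-\Bigl(1-\frac4{3m}\Bigr)^m\Bigr)\ \ge\ \frac\alpha4\bigl(1-e^{-4/3}\bigr)\ >\ \frac\alpha6 .$$
Hence $\text{FWER}\ge1-(1-\alpha/6)^m$. ∎
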